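# THE COST OF FEASIBILITY: BLACK-BOX VERSUS INEXACT SQP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to minimize $f(y,u)$ subject to a state equation $C(y,u)=0$ if the state residual must be at most $\delta$ at every evaluation point. The starting point is feasible and the dimension is unrestricted. The Lipschitz constants, the initial gap, and the singular values of the full constraint Jacobian are normalized, and $\|C_y^{-1}\|\le\kappa$. Put $\mu=\min\{\kappa,\delta^{-1/2}\}$. An inexact composite-step SQP method finds a control with KKT residual at most $\epsilon$ in $O(\epsilon^{-2}(1+\mu\epsilon)+\log\log 4\kappa)$ evaluations. We prove that, for small $\epsilon$ and every $\eta\in(0,1)$, each randomized method needs $c_\eta\epsilon^{-2}(1+\mu\epsilon)^{1-\eta}$ evaluations. This holds although the method may obtain exact states at no extra charge, sees derivatives of all orders, and may ignore the tolerance in $c\epsilon^{-2}$ evaluations. It does not see the inner iterates of the state solver. We also give problems with $d+1$ states, $d+1$ controls, and $\kappa=O(8^d)$ that are solved by one evaluation at an infeasible point, but require more than $2^d$ evaluations at exact states.

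**Keywords.** Nonlinear programming, SQP methods, black-box formulation, inexact solves, oracle complexity, optimal control

**AMS subject classification.** 49M37, 65Y20, 90C30, 90C55, 90C60

## 1. Introduction

This paper measures what an optimization method loses by keeping its iterates feasible or nearly feasible. We consider

$$\min f(y,u)\quad\text{s.t.}\quad C(y,u)=0,\tag{1.1}$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and $C:\mathbb R^n\to\mathbb R^m$. A black-box method passes each control to a solver for the state equation and evaluates the problem at the resulting state $y(u)$. A sequential quadratic programming (SQP) method treats $y$ and $u$ as independent and becomes feasible only in the limit.

Heinkenschloss and Vicente [9] compared the accuracy requirements of the two approaches and proved that trust-region SQP methods converge with inexact solves. Their conditions are designed to let the algorithm exchange feasibility for optimality. The usual reason for this exchange is that accurate solves are expensive. We show that it remains necessary when solves cost nothing, and we determine the rate of exchange.

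Our setting is one where the full Jacobian $J=(C_y\mid C_u)$ is well conditioned, while the bound $\kappa$ on $\|C_y^{-1}\|$ may be large. Unstable but controllable dynamics, such as $y_{t+1}=2y_t+u_t$ over a long horizon, behave in this way. Suppose that all evaluations are made at points with $\|C\|\le\delta$. Under the assumptions of section 2, the worst-case number of evaluations needed for accuracy $\epsilon$ is essentially

$$\epsilon^{-2}+\epsilon^{-1}\min\{\kappa,\delta^{-1/2}\}.\tag{1.2}$$

The upper bound has an additional term of order $\log\log4\kappa$. The lower bound loses an arbitrarily small power of $1+\epsilon\min\{\kappa,\delta^{-1/2}\}$. When $\kappa\epsilon$ is large, there are two consequences.

- Every black-box method is slower, in the worst case, than a simple SQP method by almost the factor $\kappa\epsilon$. Adjoints, Hessians, and randomization do not remove this factor.
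- A method of the optimal order $\epsilon^{-2}$ must tolerate residuals of order $\epsilon^2$ in a fixed fraction of its evaluations. This is the square of the trust-region radius, which is also the order of the linearized residual allowed in [9, (4.11)].

If $\kappa$ may grow exponentially with the dimension, the gap is exponential in the dimension.

The two approaches have often been compared numerically; see, e.g., [2, 7]. Albersmeyer and Diehl [1] compare local contraction rates of Newton methods with and without intermediate variables. Jarre [11] shows that descent methods can be exponentially slow in a curved valley. These works concern particular algorithms. Upper bounds of order $\epsilon^{-2}$ for constrained problems are given in [4, 6], and the lower bound of this order without constraints is due to Carmon, Duchi, Hinder, and Sidford [3].

The closest oracle model known to us is that of Kwon, Kwon, and Lyu [12] for stochastic bilevel optimization, where information is available only near the lower-level solution. Condition number lower bounds for bilevel problems are proved in [5], and lower bounds for methods of Gauss–Newton type in [14]. None of these results bounds the cost of feasibility as (1.2) does.

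Our upper bound uses standard arguments. The main work is the construction of a state equation that is uniquely solvable for every control, but whose solution map discloses only one new direction per solve. We take zero-chains and random embeddings from [3], the form of the hard objective from [15], and the idea of a hidden tube from Hirsch, Papadimitriou, and Vavasis [10].

Section 2 defines the problems and methods. Section 3 gives the SQP algorithm and its complexity. Section 4 constructs the solution map, and section 5 proves the lower bounds. Section 6 lists what remains open.

We write $x=(y,u)$ and $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. Norms are Euclidean norms or the induced operator norms, and $B(w,r)$ is an open ball. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## 2. The black-box formulation and methods with a residual tolerance

For $\kappa\ge1$, let $\mathcal P(\kappa)$ be the class of problems (1.1), of any dimensions, that satisfy the following assumptions on $\mathbb R^n$.

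**A.1** The functions $f$ and $C$ are infinitely differentiable, and $\nabla f$ and $J$ are Lipschitz continuous with constant $1$.

**A.2** The singular values of $J(x)$ lie in $[1,2]$.

**A.3** The matrix $C_y(x)$ is invertible and $\|C_y(x)^{-1}\|\le\kappa$.

**A.4** $C(0)=0$ and $f(0)-\inf_{\mathbb R^n} f\le1$.

We use Hadamard's theorem [13, 5.3.10]: a smooth map $F:\mathbb R^m\to\mathbb R^m$ with $\|(F')^{-1}\|\le K$ everywhere is a diffeomorphism, and its inverse is then $K$-Lipschitz. Thus every control has a unique state $y(u)$, and

$$\|y-y'\|\le\kappa\|C(y,u)-C(y',u)\|.\tag{2.1}$$

Stationarity is measured by the KKT residual

$$\pi(x)=\min_\lambda\|\nabla f(x)+J(x)^T\lambda\|.$$

A control $u$ is an *$\epsilon$-solution* if $\pi(y(u),u)\le\epsilon$. All methods, including those with infeasible iterates, must produce such a control. The adjoint choice of $\lambda$ shows that $\pi(y(u),u)$ is at most the norm of the gradient of $u\mapsto f(y(u),u)$. Our lower bounds therefore apply to the reduced gradient as well.

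A method learns about the problem through *calls*. In a call it supplies a control $u$, a guess $y$, and a tolerance $\tau\in[0,\infty]$.

- If $\|C(y,u)\|\le\tau$, the state solver keeps $y^+=y$. Otherwise it returns some $y^+$ with $\|C(y^+,u)\|\le\tau$.
- The method receives $y^+$ and the values and derivatives of all orders of $f$ and $C$ at $(y^+,u)$.

Black-box methods are those that always use $\tau=0$. The choice $\tau=\infty$ is a plain evaluation. Methods may be randomized, and computation between calls is free. The output is counted as a last call with $\tau=0$.

A call is *$\delta$-tight* if $\min\{\tau,\|C(y,u)\|\}\le\delta$, and *$\delta$-loose* otherwise. A $\delta$-tight call is always evaluated at a point with residual at most $\delta$. For $\delta\in[0,\infty]$ we set

$$\mu=\min\{\kappa,\delta^{-1/2}\}.$$

The upper bound below holds for every solver of the above kind. The lower bounds are proved for the solver that returns the exact state $y(u)$ whenever it rejects a guess. They therefore apply to every method that relies only on the residual guarantee. The solver does not report the residual of a rejected guess, since that would be an evaluation at an infeasible point.

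## 3. A trust-region SQP method with prescribed feasibility

### 3.1. The step components

We use a composite step with a zero Hessian approximation and the fixed radius

$$\Delta=\min\Big\{\frac{\epsilon}{64},\ \max\Big\{\sqrt\delta,\ \frac1{8\kappa}\Big\}\Big\}.$$

As in [8], and unlike in [9], the quasi-normal step may change both $y$ and $u$. At a point $x$ it must satisfy

$$\|s^{\mathsf n}\|\le2\|C(x)\|,\qquad\|J(x)s^{\mathsf n}+C(x)\|\le\|C(x)\|^2.\tag{3.1}$$

The multiplier $\lambda$ and the vector $g=\nabla_x\ell(x,\lambda)$ must satisfy

$$\|J(x)g\|\le\epsilon\Delta/8.\tag{3.2}$$

Both conditions are met by approximate solves with $JJ^T$, whose condition number is at most $4$. Only first derivatives are used.

### 3.2. Statement of the algorithm

ALGORITHM 3.1. All calls before the output have $\tau=\delta$.

1. Make a call at $x_0=0$.
2. For $k=0,1,\dots$ do
   - 2.1 Compute $\lambda_k$ and $g_k$ satisfying (3.2). If $\|g_k\|\le\epsilon/2$, set $x=x_k$ and go to step 3.
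   - 2.2 Compute $s_k^{\mathsf n}$ satisfying (3.1), and set $s_k^{\mathsf t}=-\Delta g_k/\|g_k\|$.
   - 2.3 Make a call at $x_k+s_k^{\mathsf n}+s_k^{\mathsf t}$, and let $x_{k+1}$ be the point returned.
3. While $\kappa\|C(x)\|>\Delta$, compute $s^{\mathsf n}$ satisfying (3.1), make a call at $x+s^{\mathsf n}$, and replace $x$ by the point returned.
4. Output the control component of $x$.

### 3.3. Complexity of the algorithm

THEOREM 3.2. *Let A.1–A.4 hold, $0<\epsilon\le1$, and $\delta\in[0,\infty]$. Algorithm 3.1 returns an $\epsilon$-solution. All of its calls are $\delta$-tight, and their number is*

$$O\big(\epsilon^{-2}(1+\mu\epsilon)+\log\log4\kappa\big).$$

*Proof.* We show by induction that $\|C(x_k)\|\le\Delta^2$ and $f(x_k)\le f(0)$. By A.1 and A.4, the second inequality gives $\|\nabla f(x_k)\|\le\sqrt2$. From $\lambda_k=(JJ^T)^{-1}(Jg_k-J\nabla f)$ we obtain $\|\lambda_k\|\le3/2$. Hence $\nabla_x\ell(\cdot,\lambda_k)$ has Lipschitz constant $5/2$.

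Suppose that $\|g_k\|>\epsilon/2$. Then $\|J(x_k)s_k^{\mathsf t}\|\le\Delta^2/4$, and the residual at the trial point is at most

$$\Delta^4+\tfrac14\Delta^2+\tfrac12(\Delta+2\Delta^2)^2\le\Delta^2.$$

If the solver changes the trial point, then $\delta<\Delta^2$, and so $\Delta\le1/(8\kappa)$. By (2.1) the change has norm at most $2\kappa\Delta^2\le\Delta/4$. In either case $\|C(x_{k+1})\|\le\Delta^2$, and $d=x_{k+1}-x_k$ satisfies $\|d-s_k^{\mathsf t}\|\le\Delta/2$. It follows that

$$\begin{aligned}f(x_{k+1})-f(x_k)&\le g_k^Td+\tfrac54\|d\|^2-\lambda_k^T\big(C(x_{k+1})-C(x_k)\big)\\&\le-\tfrac12\Delta\|g_k\|+6\Delta^2\le-\tfrac18\epsilon\Delta.\end{aligned}$$

This completes the induction. It also shows that step 2 makes at most $8/(\epsilon\Delta)=O(\epsilon^{-2}+\mu/\epsilon)$ calls.

If the loop in step 3 is entered, then $\kappa\Delta>1$ and therefore $\Delta^2\le\delta$. By (3.1), successive residual norms satisfy $r_{j+1}\le3r_j^2$, so the solver keeps every guess and $r_j\le\Delta^{2^j}$. The loop ends once $2^j\ge1+\log_2\kappa$. Its steps have total length at most $4\Delta^2\le\Delta$.

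By (2.1), the exact state of the final control $u$ is within $\Delta$ of the final state. Thus $(y(u),u)$ is within $2\Delta$ of the last iterate $x_k$ of step 2, and $\pi(y(u),u)\le\epsilon/2+5\Delta\le\epsilon$. ∎

## 4. A solution map that reveals one direction at a time

We construct a diffeomorphism $F$ of $\mathbb R^T$ whose coordinates have to be discovered in order. Its first component stays below roughly $T$ until the last coordinate has been found. Its distortion and curvature must be bounded by a small power of $T$, because any larger loss would appear in the exponent of (1.2).

The map is a composition of $T-1$ planar maps, arranged in a tree. The difficulty is to keep their distortions from multiplying.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. We call a smooth map $F$ *tame* if $F'(x)$, $F'(x)^{-1}$, and $F(x)-F'(x)x$ are bounded. By the chain rule, compositions of tame maps are tame.

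### 4.1. A planar gate

Let $H_\infty(p,r)=(r,-p/2)$.

LEMMA 4.1. *There is an absolute constant $c_0$ with the following property. For each integer $q\ge2$ and $\Lambda=c_0q\log q$, there is a tame diffeomorphism $H$ of $\mathbb R^2$ with bounded second derivative such that:*

*(i) $H(p,r)=(p,r)$ if $|p|,|r|\le1$.*

*(ii) If $|H_1(p,r)|>\Lambda$, then $H=H_\infty$ near $(p,r)$.*

*(iii) Both $M=H'(p,r)$ and $M=H'(p,r)^{-T}$ satisfy $\|M\|=O(1)$ and*

$$M_{12}^2+\tfrac1{21}\mathbf 1_{\{|p|\le1\}}M_{11}^2\le1+\tfrac1q.\tag{4.1}$$

*Proof.* Define

$$s(p)=\int_0^p\chi,\qquad\omega(r)=\frac1{1+|r-s(r)|/8},\qquad E_i(r)=\int_0^r\omega^i\quad(i=1,2).$$

Then $|s|\le2$. The function $\omega$ is smooth, equals $1$ on $[-1,1]$, and satisfies $|\omega'|\le\omega^2/8$ and $0<\omega(r)\le\min\{1,8/(|r|+6)\}$. Hence $|E_2|\le11$ and $|E_1(r)|\le8\log(1+|r|)$. Set

$$H^0(p,r)=\begin{pmatrix}r+\chi(p)\big(p\,\omega(r)-E_2(r)\big)+13\,\mathrm{sgn}(p)\big(1-\chi(p)\big)\\[2pt]-\tfrac12p+\tfrac12s(p)\,\omega(r)+E_1(r)\end{pmatrix}.$$

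This map is smooth and satisfies (i). Write its Jacobian as $\begin{pmatrix}A&b\\-c&B\end{pmatrix}$, and abbreviate $\chi=\chi(p)$ and $\omega=\omega(r)$. We have

$$\begin{aligned}A&=\chi\omega+\chi'\,(p\omega-E_2)+13|\chi'|\ \ge\ \chi\omega,\\1-b&=\chi\,(\omega^2-p\omega')\ \in\ [\tfrac34\chi\omega^2,\tfrac54\chi\omega^2],\\c&=\tfrac12(1-\chi\omega)\ \in\ [0,\tfrac12],\\B&=\omega+\tfrac12s(p)\,\omega'\ \in\ [\tfrac78\omega,\tfrac98\omega].\end{aligned}$$

The determinant $D$ therefore satisfies

$$D=c+AB-(1-b)c\ \ge\ c+\tfrac14\chi\omega^2\ \ge\ \tfrac12(1-\chi\omega)+\tfrac14(\chi\omega)^2\ \ge\ \tfrac14.\tag{4.2}$$

The first row of the Jacobian is $(A,b)$. Here $b^2\le|b|\le1-\frac34\chi\omega^2$, and $A=\omega$ when $|p|\le1$. The first row of the inverse transpose is $(B,c)/D$, and (4.2) gives

$$\Big(\frac cD\Big)^2\le1-\frac{\chi\omega^2}{4D},\qquad\Big(\frac BD\Big)^2\le\frac{81}4\cdot\frac{\omega^2}{4D}.$$

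So $H^0$ satisfies (iii), even with right-hand side $1$ in (4.1).

Now put $H=H_\infty+\chi(2r/\Lambda)(H^0-H_\infty)$. It equals $H^0$ for $|r|\le\Lambda/2$ and $H_\infty$ for $|r|\ge\Lambda$. For $H_\infty$, both first rows are $(0,1)$.

In the remaining region, $\omega=O(1/\Lambda)$ and $\|H^0-H_\infty\|=O(\log\Lambda)$. With $t=(\log\Lambda)/\Lambda$ we have there

$$H'=\begin{pmatrix}O(1)&1+O(t)\\-\tfrac12+O(t)&O(t)\end{pmatrix},$$

and the upper left entry is $O(t)$ if $|p|\le1$. Thus $\det H'=\frac12+O(t)$, and the left-hand side of (4.1) is $1+O(t)$ for both choices of $M$. A sufficiently large $c_0$ gives (iii).

By Hadamard's theorem, $H$ is a diffeomorphism. It maps $\{|r|>\Lambda\}$ onto the set of points whose first component exceeds $\Lambda$ in modulus, so injectivity gives (ii). Finally, $H-H_\infty$ has bounded values and bounded first and second derivatives. It vanishes for $|r|\ge\Lambda$, and its $p$-derivative vanishes for $|p|\ge2$. Hence $H$ is tame. ∎

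### 4.2. A chain of gates

Define $G:\mathbb R^q\to\mathbb R^q$ by applying $H$ in place to the coordinate pairs $(q-1,q)$, $(q-2,q-1)$, …, $(1,2)$, in this order. The gate on $(j,j+1)$ receives the original coordinate $p_j$ as its first input.

LEMMA 4.2. *Let $(\rho_1,\dots,\rho_q)$ be the first row of $G'(p)$ or of $G'(p)^{-T}$. Then*

$$\max_j|\rho_j|=O(1),\qquad\sum_{j:\,|p_j|\le1}\rho_j^2\le63.$$

*If $|G_1(p)|>\Lambda$, then $G_1(p)=p_q$ and $\rho=(0,\dots,0,1)$.*

*Proof.* Inverse transposition preserves the order of a product, so the two cases are alike. Let $(A_j,b_j)$ be the first row of the matrix that belongs to the gate on $(j,j+1)$. Then

$$\rho_j=A_j\prod_{i<j}b_i\quad(j<q),\qquad\rho_q=\prod_{i<q}b_i.$$

Put $\beta=1+1/q$ and $P_j=\beta^{1-j}\prod_{i<j}b_i^2$. By (4.1), $1=P_1\ge P_2\ge\dots\ge P_q$. Since $\beta^q<3$, this proves the first bound. For $j<q$ with $|p_j|\le1$, (4.1) also gives

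$$\rho_j^2\le21(\beta-b_j^2)\beta^{j-1}P_j\le63(P_j-P_{j+1}).$$

Summing and using $\rho_q^2\le3P_q$ proves the second bound. The last assertion follows by applying Lemma 4.1(ii) to the gates on $(1,2),(2,3),\dots$ in turn. ∎

### 4.3. A tree of chains

THEOREM 4.3. *For every $\eta>0$ there are an integer $q\ge2$ and a constant $K_\eta\ge1$ with the following property. For each $T=q^l$, $l\ge0$, there are a tame diffeomorphism $F$ of $\mathbb R^T$ and a number $R\in[1,T^{1+\eta}]$ such that:*

*(i) $\|F'\|$, $\|(F')^{-1}\|$, and $\|F''\|$ are at most $K=K_\eta T^\eta$.*

*(ii) If $|x_T|\le1$, then $|F_1(x)|\le R$.*

*(iii) For $1\le k\le T$ there is a tame map $F^{[k]}$ that reads and changes only the first $k$ coordinates, and $F(x)=F^{[k]}(x)$ whenever $|x_j|\le1$ for all $j\ge k$. Moreover, $F^{[1]}$ is the identity and $F^{[T]}=F$.*

*Proof.* Let $F^0$ be the identity on $\mathbb R$. To define $F^{l+1}$, split $\mathbb R^{q^{l+1}}$ into $q$ consecutive blocks and apply $F^l$ to each. Then apply $p\mapsto\Lambda^lG(p/\Lambda^l)$ to the first coordinates of the blocks, which we call their *leaders*. We take $F=F^l$ and $R=\Lambda^l$.

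*Large outputs.* Induction with the last assertion of Lemma 4.2 gives the following implication:

$$|F^l_1(x)|>\Lambda^l\ \Longrightarrow\ \begin{cases}F^l_1(x)=x_{q^l},\\(F^l)'(x)\text{ and }(F^l)'(x)^{-T}\text{ have first row }(0,\dots,0,1).\end{cases}\tag{4.3}$$

This proves (ii).

*Order of the coordinates.* Each gate acts on two coordinates, and we call the larger of their indices the index of the gate. Let $F^{[k]}$ be obtained by deleting all gates of index greater than $k$. We show by induction on $l$ that these gates leave their inputs unchanged if $|x_j|\le1$ for all $j\ge k$.

Consider $F^{l+1}$, and let $k$ lie in block $i$. The induction hypothesis covers the gates inside block $i$, and it shows that all later blocks are unchanged. By (ii), the leaders of blocks $i,\dots,q$ are at most $\Lambda^l$ in modulus. The top-level gates of index greater than $k$ act on these leaders only, and they precede the other top-level gates. By Lemma 4.1(i) they act as the identity. This proves (iii).

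*First derivatives.* Let $\alpha_l$ be the supremum of the norms of the first rows of $(F^l)'$ and $((F^l)')^{-T}$. By (4.3), a block whose leader exceeds $\Lambda^l$ in modulus contributes a row of norm $1$. Lemma 4.2 controls the total weight of the other blocks. Hence

$$\alpha_{l+1}^2\le63\,\alpha_l^2+O(q),\qquad\text{and so}\qquad\alpha_l=O_q(8^l).$$

The point of Lemmas 4.1 and 4.2 is that the factor $63$ does not depend on $q$.

Let $\bar\alpha_l$ be the supremum of the norms of the two full matrices. The top level changes only the rows of the leaders. Thus $\bar\alpha_{l+1}\le\bar\alpha_l+O_q(\alpha_l)$, and $\bar\alpha_l=O_q(8^l)$.

*Second derivatives.* Let $\gamma_l=\sup\|\nabla^2F^l_1\|$ and $\bar\gamma_l=\sup\|(F^l)''\|$. The blocks depend on disjoint variables. The chain rule and the first bound of Lemma 4.2 therefore give

$$\gamma_{l+1}\le O(1)\,\gamma_l+O_q(\alpha_l^2),\qquad\bar\gamma_{l+1}\le\bar\gamma_l+O_q(\gamma_l+\alpha_l^2).$$

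So all three norms in (i) are $O_q(c_*^{\,l})$ for an absolute constant $c_*$. It remains to choose $q$ so large that $c_*\le q^\eta$ and $c_0q\log q\le q^{1+\eta}$. ∎

## 5. Lower bounds for methods that stay near feasibility

Our hard problems have the form

$$f=f(y),\qquad C(y,u)=\Psi(y)-u,\qquad\|\Psi'\|\le1.\tag{5.1}$$

They satisfy A.2 because $JJ^T=\Psi'\Psi'^T+I$. Since $\nabla f+J^T\lambda=(\nabla_yf+\Psi'^T\lambda,-\lambda)$, they also satisfy

$$\pi(y,u)\ge\|\nabla_yf(y)\|/\sqrt2.\tag{5.2}$$

### 5.1. The hard problems

Let $F,T,R,K$ be as in Theorem 4.3, and let $S$ be a positive integer. Let $\mathbf F$ apply $F$ to each of $S$ consecutive blocks of $\mathbb R^{ST}$. It inherits the bounds (i) and truncations $\mathbf F^{[k]}$ as in (iii). Note that $\mathbf F^{[iT+1]}=\mathbf F^{[iT]}$ for $1\le i<S$. Let $U$ be an $m\times ST$ matrix with orthonormal columns $U_j$.

**The objective.** Let $V$ consist of the columns $U_{(i-1)T+1}$, $i=1,\dots,S$, which correspond to the leaders of the blocks. Put $\theta(t)=1-\chi(\max\{t,0\})$ and $\psi(t)=3\int_{-\infty}^t\chi(r/2)\,dr$. Both functions are smooth, nonnegative, and nondecreasing, and $\psi\le24$. Define

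$$\Theta(\zeta)=\psi(\zeta_1)+\sum_{i=2}^S\theta(\zeta_{i-1})\psi(\zeta_i),\qquad\phi(v)=\tfrac12\|v\|^2-\chi(\|v\|/R_1)\,\Theta(V^Tv).$$

We have $0\le\Theta\le24S$ and $\|\nabla\Theta\|=O(\sqrt S)$. The Hessian of $\Theta$ is tridiagonal, so its norm is $O(1)$.

Choose $R_1$ as a large absolute multiple of $\sqrt S$. Then $\|\nabla^2\phi\|\le L$ for an absolute constant $L\ge1$, and $\|\nabla\phi(v)\|\ge1$ for $\|v\|\ge R_1$.

If $\|v\|<R_1$ and $\zeta=V^Tv$ has $\zeta_S<2$, let $i$ be the first index with $\zeta_i<2$. The derivative of $\phi$ along the $i$th column of $V$ is at most $\zeta_i-\psi'(\zeta_i)\le-1$. Thus

$$\|\nabla\phi(v)\|\ge1\qquad\text{if }\ \|v\|\ge R_1\ \text{ or }\ (V^Tv)_S<2.\tag{5.3}$$

We set

$$S=\Big\lfloor\frac1{96L\epsilon^2}\Big\rfloor,\qquad f(y)=4L\epsilon^2\,\phi\Big(\frac y{2L\epsilon}\Big).$$

Then $\nabla f$ is $1$-Lipschitz and $f(0)-\inf f\le1$. We assume $\epsilon\le\epsilon_0$, where the absolute constant $\epsilon_0$ ensures $S\ge4$ and $L\epsilon\le1$. Let $f^{[k]}$ be obtained by deleting the terms of $\Theta$ that involve a column $U_j$ with $j>k$.

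**The state equation.** For a large number $R_2$, define

$$\sigma(w)=\sqrt{1+\|w\|^2/R_2^2},\qquad\xi(w)=\frac{U^Tw}{\sigma(w)},\qquad\Phi(w)=w+\sigma(w)\,U\big(\mathbf F(\xi)-\xi\big).$$

The map $w\mapsto w/\sigma(w)$ is $1$-Lipschitz and has values of norm at most $R_2$. Also $\|\nabla\sigma\|\le1/R_2$ and $\|\nabla^2\sigma\|\le1/R_2^2$. With $Z=\mathbf F(\xi)-\mathbf F'(\xi)\xi$, differentiation gives

$$\begin{aligned}\Phi'&=I-UU^T+U\mathbf F'(\xi)U^T+UZ\,\nabla\sigma^T,\\\Phi''[v,v']&=\sigma^{-1}U\mathbf F''(\xi)[Qv,Qv']+UZ\,\nabla^2\sigma[v,v'],\end{aligned}$$

where $Q=U^T-\xi\nabla\sigma^T$ has norm at most $2$. By tameness, $Z$ is bounded independently of $R_2$, $m$, and $U$. For large $R_2$ we therefore have

$$\|\Phi'\|\le2K,\qquad\|(\Phi')^{-1}\|\le2K,\qquad\|\Phi''\|\le5K.$$

So $\Phi$ is a diffeomorphism with $\Phi(0)=0$. The first and second derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by $K_1=40K^4$.

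Define $\Phi^{[k]}$ in the same way from $\mathbf F^{[k]}$. It depends only on $U_1,\dots,U_k$. We fix $R_2\ge8KRR_1$, independently of $m$ and $U$, so large that all the maps $\Phi^{[k]}$ are diffeomorphisms too. Finally, set

$$a=\frac{L\epsilon}R,\qquad\nu=\frac{a^2}{K_1},\qquad\Psi(y)=\nu\,\Phi^{-1}(y/a),\qquad\text{so that}\qquad y(u)=a\,\Phi(u/\nu).$$

Then $\|\Psi'\|\le a\le1$, $\|\Psi''\|\le1$, and $\|(\Psi')^{-1}\|\le K_1^2/a$. Suppose that

$$2K_1^2R\le\mu\epsilon.\tag{5.4}$$

Then $a\ge2K_1^2/\mu$. Hence the problem belongs to $\mathcal P(\kappa)$, and $\delta\le\nu/4$.

### 5.2. What one solve reveals

LEMMA 5.1. *Let $0\le k<ST$, and suppose that*

$$|U_j^Tw|\le\sigma(w)/2\qquad\text{for all }j>k.\tag{5.5}$$

*Then every $w'\in B(w,1/2)$ and $y=a\Phi(w')$ satisfy*

$$\Phi(w')=\Phi^{[k+1]}(w'),\qquad f(y)=f^{[k+1]}(y),\qquad\|\nabla f(y)\|\ge2\epsilon.$$

*Proof.* We have $|\xi_j(w')|\le1$ for $j\ge k+1$, which gives the first identity. Put $v=y/(2L\epsilon)=\Phi(w')/(2R)$.

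If $\|w'\|>R_2$, then $\|v\|\ge R_2/(4KR)\ge2R_1$. The cutoff in $\phi$ vanishes, and the other two claims follow, using (5.3).

If $\|w'\|\le R_2$, then $\sigma(w')\le2$. Let $k+1$ lie in block $i$. Since $U^T\Phi=\sigma\,\mathbf F(\xi)$, Theorem 4.3(ii) gives $|(V^Tv)_j|\le1$ for all $j\ge i$. Hence the terms of $\Theta$ after the $i$th vanish, and (5.3) applies. ∎

### 5.3. The lower bound

THEOREM 5.2. *There are absolute constants $\epsilon_0,c>0$ and, for each $\eta\in(0,1)$, a constant $c_\eta>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\kappa\ge1$, and $\delta\in[0,\infty]$, and let the solver replace rejected guesses by exact states. Suppose that on every problem in $\mathcal P(\kappa)$ a randomized method*

- *makes at most $N$ calls,*
- *makes at most $c\epsilon^{-2}$ calls that are $\delta$-loose, and*
- *returns an $\epsilon$-solution with probability at least $2/3$.*

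*Then*

$$N\ge c_\eta\,\epsilon^{-2}(1+\mu\epsilon)^{1-\eta}.$$

*Proof.* Apply Theorem 4.3 with $\eta/9$. Then $2K_1^2R\le K'T^{1+\eta}$, where $K'\ge1$ depends only on $\eta$.

Suppose first that $\mu\epsilon<K'$. It suffices to show that $N$ is at least an absolute multiple of $\epsilon^{-2}$. Consider smooth functions $h$ with $1$-Lipschitz gradient and $h(0)-\inf h\le1$, in unrestricted dimension. By [3, Theorem 2], a randomized method that sees all derivatives needs $\Omega(\epsilon^{-2})$ queries to reach $\|\nabla h\|\le\sqrt2\epsilon$ with probability $1/2$. Apply this to $f=h(u)$ and $C=y-u$, for which $\pi=\|\nabla h\|/\sqrt2$.

Now suppose that $\mu\epsilon\ge K'$. Take the largest $T=q^l$ with $K'T^{1+\eta}\le\mu\epsilon$. Then (5.4) holds and $T=\Omega_\eta((1+\mu\epsilon)^{1-\eta})$. With $c=1/(768L)$ we have $c\epsilon^{-2}\le S/4$. It is enough to derive a contradiction from $N\le ST/2$.

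*A simulation.* Draw $U$ uniformly at random. We simulate the method while keeping a counter $k$, initially $0$, such that the simulation has used only $U_1,\dots,U_k$. A *probe* at $w$ obtains the restrictions of $\Phi^{[k+1]}$ and $f^{[k+1]}(a\Phi^{[k+1]}(\cdot))$ to $B(w,1/2)$, and then increases $k$ by one. The probe is *good* if (5.5) holds before this increase. By Lemma 5.1, a good probe obtains the restrictions of the true functions $\Phi$ and $f(a\Phi(\cdot))$.

To answer a call $(y,u,\tau)$, we first probe at $w=u/\nu$. Since $\delta\le\nu/4$, every state with residual at most $\delta$ at this control lies in the open set $a\Phi(B(w,1/2))$. A good probe therefore determines $f$ and $C$ near all such states, including $y(u)$. It also determines whether the guess $y$ is one of them. So it decides whether the call is $\delta$-tight, and in that case it determines the complete reply.

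If the call is $\delta$-loose, we round $k$ up to a multiple $iT$ of $T$ and make a second probe at

$$\tilde w=(\Phi^{[iT]})^{-1}(y/a).$$

If this probe is good, then $\Phi(\tilde w)=\Phi^{[iT+1]}(\tilde w)=y/a$. It thus determines $f$ and $C$ near the guess, and the two probes together determine the reply.

A tight call increases $k$ by $1$, and a loose call increases it by at most $T+1$. We abort the simulation if it is about to exceed either budget of the method. Then always

$$k\le N+TS/4\le\tfrac34ST.$$

*The probes are likely to be good.* At each probe, the value of the counter $k$ and the point $w$ are determined by $U_1,\dots,U_k$ and the random seed of the method. Given these, each $U_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $m-k$. Since $\|w/\sigma(w)\|\le R_2$, Chebyshev's inequality gives

$$\Pr\big(|U_j^Tw|>\sigma(w)/2\big)\le\frac{4R_2^2}{m-ST}.$$

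There are at most $(ST)^2$ pairs of a probe and a column. For large $m$, all probes are good with probability at least $3/4$.

On this event, induction over the calls shows that the simulation coincides with the true run. In particular, the probe for the output $u$ is good. Lemma 5.1 and (5.2) give $\pi(y(u),u)\ge\sqrt2\epsilon>\epsilon$. Hence, for some fixed $U$, the method succeeds with probability at most $1/4$. This is the desired contradiction. ∎

COROLLARY 5.3. *Let $0<\epsilon\le\epsilon_0$, with the solver and the success probability of Theorem 5.2.*

*(i) For every $\eta\in(0,1)$, the optimal worst-case number of calls of black-box methods on $\mathcal P(\kappa)$ is at least $c_\eta\epsilon^{-2}(1+\kappa\epsilon)^{1-\eta}$. It is at most $O(\epsilon^{-2}(1+\kappa\epsilon))$.*

*(ii) An SQP method needs only $O(\epsilon^{-2}+\log\log4\kappa)$ calls on $\mathcal P(\kappa)$, all at points with residual at most $\epsilon^2$.*

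*(iii) For every $A>0$ there is $\vartheta>0$ with the following property. If $\kappa\ge1/(\vartheta\epsilon)$, then a method that solves every problem in $\mathcal P(\kappa)$ within $A\epsilon^{-2}$ calls must, in the worst case, make more than $c\epsilon^{-2}$ calls that are $(\vartheta\epsilon)^2$-loose.*

*Proof.* For (i), use Theorems 3.2 and 5.2 with $\delta=0$. For (ii), use Theorem 3.2 with $\delta=\epsilon^2$. For (iii), use Theorem 5.2 with $\eta=1/2$ and $\delta=(\vartheta\epsilon)^2$, where $\vartheta$ satisfies $c_{1/2}\vartheta^{-1/2}>A$. ∎

### 5.4. A gap that is exponential in the dimension

The problems above have large dimension. If $\kappa$ is allowed to be large, black-box methods also fail in small dimension, and for a known quadratic objective.

THEOREM 5.4. *For every $d\ge2$ there is a family of problems of the form (5.1) in $\mathcal P(\kappa)$, with $\kappa=O(8^d)$, $d+1$ states, $d+1$ controls, and the common objective $f=\frac12\|y-\bar y\|^2$, where $\|\bar y\|=1$, such that:*

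*(i) Each problem has a unique KKT point, and its control is $C(\bar y,0)$.*

*(ii) Each randomized black-box method with at most $2^d$ calls returns a $\frac15$-solution with probability at most $2^{-d}$ on some problem of the family.*

*Proof.* Let $T=2^d$. Put $a_j=0$ for $j\le0$, and draw $a_1,a_2,\dots$ independently and uniformly from the ball of radius $16$ about the origin of $\mathbb R^d$. Define a smooth curve by

$$\gamma(t)=a_j+\theta(t-j+1)(a_{j+1}-a_j),\qquad t\in[j,j+1].$$

On $\mathbb R\times\mathbb R^d$ set

$$P(t,v)=(t,v+\gamma(t)),\qquad W(t,v)=\big(t-(T+2)\chi(\|v\|),v\big),\qquad\Phi=P\circ W\circ P^{-1}.$$

The diffeomorphism $\Phi$ slides a tube around the graph of $\gamma$ backward along itself, and it is the identity outside the tube. The first and second derivatives of $P^{\pm1}$ are $O(1)$, and those of $W^{\pm1}$ are $O(T)$. So $\Phi^{\pm1}$ has first derivative $O(T)$ and second derivative $O(T^2)$.

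Fix a unit vector $e\in\mathbb R^d$. Put $z_0=(-1,3e)$, $\bar z=(-1,0)$, and $\bar y=(\bar z-z_0)/3$. Then $\Phi(z_0)=z_0$. Take

$$\Psi(y)=\nu\big(\Phi^{-1}(z_0+3y)-z_0\big),$$

where $\nu$ is a small absolute multiple of $T^{-2}$. Assumptions A.1–A.4 hold with $\kappa=O(T^3)$. By (5.2), the only KKT point is $(\bar y,\Psi(\bar y))$, which proves (i).

The reply to a control $u$ is determined by $\Phi$ near $w=z_0+u/\nu$. By (5.2), a $\frac15$-solution has $\|\Phi(w)-\bar z\|\le1$. Writing $w=(t,v)$ and using the formula for $\Phi^{-1}$, we see that this requires

$$t\ge T\qquad\text{and}\qquad\|v-\gamma(t)\|\le1.\tag{5.6}$$

Pad the run so that the output is call $T$, and simulate the $j$th call $(t_j,v_j)$ as follows.

- If $t_j<j$, give the true reply. Since $W$ never increases $t$, this reply uses only $a_1,\dots,a_j$.
- If $t_j\ge j$, reply as if $\Phi$ were the identity.

The simulated reply is correct unless

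$$t_j\ge j\qquad\text{and}\qquad\|v_j-\gamma(t_j)\|\le2.\tag{5.7}$$

In the simulation, $(t_j,v_j)$ is independent of $a_j,a_{j+1},\dots$. If $t_j\ge j$, then $\gamma(t_j)$ is a convex combination of two of these vectors, and one of them has weight at least $1/2$. Given the other, (5.7) confines it to a ball of radius $4$. Thus (5.7) has probability at most $4^{-d}$.

With probability at least $1-T4^{-d}=1-2^{-d}$, (5.7) fails for all $j\le T$. Then the simulation is the true run, and its output violates (5.6). Averaging over the curves proves (ii). ∎

## 6. Conclusions

The analysis in [9] shows that SQP methods can afford to leave the state equation unsolved. We have shown that, when $\kappa\epsilon$ is large, a method of optimal worst-case order has to leave it unsolved. The residuals it must tolerate are of order $\epsilon^2$, and it must tolerate them in a fixed fraction of its evaluations. Tighter feasibility has the price (1.2), in addition to the work of the solver.

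The results have several limits. The lower bound loses the power $\eta$, and we have no lower bound for the term $\log\log4\kappa$. There is no gap when $\kappa\epsilon=O(1)$. Our SQP method uses a full-space quasi-normal step, so we make no claim about the complexity of the algorithm in [9]. Finally, the hard state equations are constructed for the purpose. It remains to determine the price of feasibility under further structure, for instance when the symmetric part of $C_y$ is positive definite, as considered in [9, § 5.1].
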